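\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\ol}{\mathrm{ol}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf The Adaptivity Gap of Episodic Latent MABs is Quadratic}
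\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent multi-armed bandit, one of $M$ hidden contexts governs the rewards of $A$ actions during an episode of $H$ steps. Moment-based learners fit a model by playing fixed action sequences, and then trust it on policies that react to rewards. We ask how much larger the error of the model can be on such policies. Known bounds on the ratio are exponential in $\min(M,H)$. We prove that the worst-case ratio is $M^{2-o(1)}$. If two latent bandits with $M$ contexts are $\delta$-close in total variation under every fixed sequence of $H$ actions, then they are $4M^2\delta$-close under every history-dependent policy, for every horizon, action set and reward alphabet. The exponent $2$ cannot be lowered. The upper bound follows from a sharp inequality for tensors of arbitrary order. As an application, we learn an $\epsilon$-optimal history-dependent policy from $\tilde O(A^2\,\poly(M,H,Z)/\epsilon^2)$ episodes, where $Z$ is the number of reward values, without ever reacting to a reward inside a training episode.
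\end{abstract}

\section{Introduction}
A recommender that meets a user for one short session does best by reacting to each response as it arrives. The experiments used to train it often cannot react. The items may be sent out together, or the responses may be logged only after the session has ended. The system is then trained in \emph{open loop} and deployed in \emph{closed loop}, and one would like to know what the first kind of data says about the second kind of behavior.

We study this question in the Latent Multi-Armed Bandits (LMABs) of Kwon, Efroni, Caramanis and Mannor \cite{kwon2022}. In each episode, nature secretly draws one of $M$ bandit environments and the agent acts in it for $H$ steps. The algorithm of \cite{kwon2022} explores entirely in open loop: it estimates moments along action sequences that are fixed before the episode starts. Its output, however, is a history-dependent policy. The analysis passes from one to the other either by recovering the parameters, which takes a $(2M-1)^{\rm th}$ root of the error, or by summing over all $Z^H$ reward sequences. Both routes have exponential cost. When the number of contexts is unrestricted, an exponential loss is real, because a policy can follow the rewards into a part of the trajectory space that every fixed sequence almost always misses.

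\subsection{Our Results and Contributions}
We determine what remains of this loss when there are only $M$ contexts:
\begin{center}
\emph{if two LMABs nearly agree on every fixed action sequence,\\ how far apart can a history-dependent policy drive them?}
\end{center}
Let $\Gamma(M)$ be the largest possible ratio between the two discrepancies, measured in total variation at the same horizon. The supremum ranges over all horizons, action sets and reward alphabets, so it is not evident that $\Gamma(M)$ is finite. Our main result (Theorem \ref{thm:main}) is
\[
M^{2-o(1)}\le \Gamma(M)\le 4M^2 .
\]
It needs no separation between contexts and no lower bound on the mixing weights. The upper bound is a case of an inequality for arbitrary tensors (Theorem \ref{thm:tensor}): the ratio is at most the square of the geometric mean of the ranks of all flattenings. Graph tensors attain equality. We obtain the lower bound by turning complete-graph tensors into LMABs and applying a recent theorem of Zhou \cite{zhou2026} on their rank.

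We then use the upper bound to learn. With $\tilde O(A^2\poly(M,H,Z)/\epsilon^2)$ open-loop episodes, we estimate the values of all history-dependent policies to accuracy $\epsilon$ (Theorem \ref{thm:learn}). The authors of \cite{kwon2022} conjectured that the number of episodes must depend exponentially on $M$. Our result shows that it need not, even for a learner restricted to their kind of experiment. This is a statistical guarantee, and our algorithm is not computationally efficient.

\subsection{Related Work}
\paragraph{From moments to policies} The proof of \cite[Lemma 3.5]{kwon2022} bounds our ratio by $Z^H$. The follow-up work on reward-mixing MDPs \cite[Section 4]{kwon2023} adapts an induction of Chen and Moitra \cite{chen2019}, and gives $(4HZ)^{\min(2M-1,H)}$. These are the best previous bounds we know of. They use only the entries of the moment tensor, whereas we use the whole reward distribution of each action sequence.

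\paragraph{Learning with latent contexts} The guarantees for LMABs \cite{kwon2022}, reward-mixing MDPs \cite{kwon2023} and latent MDPs \cite{kwon2024} are exponential in $\min(M,H)$. Polynomial bounds are known under separation \cite{kwon2022,chen2024}. Reward-mixing MDPs with $S$ states require $(SA)^{\Omega(\sqrt M)}$ episodes \cite{kwon2023}. This is consistent with Theorem \ref{thm:learn}, whose proof runs the same experiment twice in one episode, which the dynamics of an MDP can forbid.

\paragraph{Adaptivity gaps and decoupling} Adaptive and non-adaptive strategies have been compared for submodular and related objectives \cite{gupta2017}, and in the theory of tangent sequences \cite{delapena1999}. Our hypothesis is instead one of rank. Splitting the indices at random into two groups is a standard device in decoupling. Our normal form for matrices is modeled on Lewis's change of density \cite{lewis1978}, and we use the matrix arithmetic--geometric mean inequality \cite{bhatia1993}, with its known Fourier proof \cite{kosaki1998}.

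\paragraph{Spanners and implicit moments} The learning algorithm combines our inequality with familiar tools: barycentric spanners \cite{awerbuch2008}, and the reduction of interactive learning to online density estimation \cite{foster2021}. Compressing high-order moments one degree at a time appears in \cite{liu2022,diakonikolas2024}. Bases of histories are used to learn low-rank sequence models from conditional queries in \cite{mahajan2023,liu2025}. Such queries are not available here.

\section{Preliminaries}
\subsection{Problem Setup}
Let $\mA$ be a set of $A$ actions and let $\mZ\subset[-1,1]$ be a set of $Z$ reward values. A \emph{context} $\mu$ assigns a distribution $\mu(a,\cdot)$ on $\mZ$ to each $a\in\mA$.

\begin{definition}[LMAB \cite{kwon2022}]
An LMAB is a finitely supported distribution $P$ over contexts. In each episode an unobserved $\mu\sim P$ is drawn. At steps $t=1,\dots,H$, the agent plays $a_t$ and receives a fresh sample $z_t\sim\mu(a_t,\cdot)$. We write $\Theta_M$ for the set of LMABs with at most $M$ contexts.
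\end{definition}

We write $P[g]=\Exs_{\mu\sim P}\,g(\mu)$, and $V_P(\pi)$ for the expected total reward of a history-dependent policy $\pi$. The moment tensor of $P$ is
\[
T_P\big((a_1,z_1),\dots,(a_H,z_H)\big)=P\Big[\prod_{t=1}^H\mu(a_t,z_t)\Big].
\]
Fixing $\ba\in\mA^H$ in this tensor gives the distribution $P^{\ba}$ of the rewards when $\ba$ is played in open loop.

\subsection{Open-Loop and Closed-Loop Distances}
For any real tensor $T$ indexed by $(\mA\times\mZ)^H$, define
\[
\|T\|_{\ol}=\max_{a_1,\dots,a_H}\sum_{z_1,\dots,z_H}|T|,\qquad
\|T\|_{\cl}=\max_{a_1}\sum_{z_1}\max_{a_2}\sum_{z_2}\cdots\max_{a_H}\sum_{z_H}|T|.
\]
Put $d_{\ol}(P,Q)=\|T_P-T_Q\|_{\ol}$ and $d_{\cl}(P,Q)=\|T_P-T_Q\|_{\cl}$. The first equals $\max_{\ba}\|P^{\ba}-Q^{\ba}\|_1$. By backward induction, the second is the largest $l_1$ distance between the trajectory distributions of $P$ and $Q$ under one history-dependent, possibly randomized, policy. In particular,
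\begin{equation}\label{eq:value}
|V_P(\pi)-V_Q(\pi)|\le H\,d_{\cl}(P,Q)\qquad\text{for all }\pi.
\end{equation}

\begin{definition}[Adaptivity Gap]
$\Gamma(M)$ is the supremum of $d_{\cl}(P,Q)/d_{\ol}(P,Q)$ over all $H,\mA,\mZ$ and all $P,Q\in\Theta_M$ with $T_P\ne T_Q$.
\end{definition}

\subsection{Flattenings and Graph Tensors}
For a set of time steps $R\subseteq[H]$, the \emph{flattening} $T^R$ is the matrix with rows indexed by $(a_t,z_t)_{t\in R}$ and columns by $(a_t,z_t)_{t\notin R}$. An empty set of steps gives a single row or column. The \emph{tensor rank} of $T$ is the least number of product tensors that sum to $T$. Since $T_P-T_Q$ has tensor rank at most $2M$ for $P,Q\in\Theta_M$, all its flattenings have rank at most $2M$.

The \emph{complete-graph tensor} $G_{H,d}$ \cite{christandl2019} has order $H$. Its $t^{\rm th}$ index is a list $e_t=(e_t(s))_{s\ne t}\in[d]^{H-1}$. Its entry is $1$ if $e_t(s)=e_s(t)$ for all $s\ne t$, and $0$ otherwise. Note that $G_{H,2^j}$ is the $j^{\rm th}$ Kronecker power of $G_{H,2}$. We use the following result for the lower bound only.

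\begin{theorem}[Theorem 4.10 and Corollary 4.11 in \cite{zhou2026}; see also \cite{wang2026}]\label{thm:zhou}
For fixed even $H$, the tensor rank of $G_{H,2^j}$ over $\mathbb C$ is $2^{j(H^2/4+o(1))}$ as $j\to\infty$.
\end{theorem}

\paragraph{Additional notation.} We write $|x|$ for the Euclidean norm, $\|K\|_1$ for the sum of the absolute entries of a matrix, and $\|C\|_*$ for the sum of its singular values. If $X$ has rows $x_u$, then $\|X\|_{2,1}=\sum_u|x_u|$, and $\hat X$ is the matrix with rows $x_u/|x_u|$ (zero rows stay zero).

\section{The Adaptivity Gap of LMABs}\label{sec:gap}
A natural approach is to remove the feedback one step at a time. Each step can cost a factor as large as the rank between the past and the future, which leads to $M^{O(H)}$. We instead build a potential that loses nothing at any step, and compare it with the open-loop norm only once. Proofs of the lemmas and of the proposition are in Appendix \ref{app:gap}.

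\subsection{A Factorization Potential}
For a real matrix $K$, let
\[
\Phi(K)=\inf\big\{\|X\|_{2,1}\,\|C\|_*\,\|Y\|_{2,1}\;:\;K=XCY^\top\big\},
\]
where the inner dimensions are arbitrary. This quantity is homogeneous, does not increase when rows or columns are deleted, and equals $|K|$ for a $1\times1$ matrix.

\begin{lemma}\label{lem:sandwich}
$\|K\|_1\le\Phi(K)\le\rank(K)^2\,\|K\|_1$.
\end{lemma}

Suppose that the future steps have been divided between rows and columns, so that each possible current reward $z$ gives a matrix $K_z$. The current step can join either side. Let $K^{\rightarrow}$ be the matrices $K_z$ placed side by side, and let $K^{\downarrow}$ be the same matrices stacked vertically. The key fact is that a row factor taken from $K^{\rightarrow}$ and a column factor taken from $K^{\downarrow}$ can be used together at no loss.

\begin{lemma}\label{lem:twosided}
For any matrices $(K_z)_{z\in\mZ}$ of the same shape, there are factorizations $K_z=XC_zY^\top$ with common $X$ and $Y$ such that
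\[
\|X\|_{2,1}\le1,\qquad\|Y\|_{2,1}\le1,\qquad\sum_z\|C_z\|_*\le\sqrt{\Phi(K^{\rightarrow})\,\Phi(K^{\downarrow})}.
\]
\end{lemma}

\subsection{Upper Bound: Splitting the Episode at Random}
Let $p$ be a distribution on the actions at the steps in $R$, and let $q$ be a distribution on the actions at the remaining steps. Let $T^R_{p,q}$ be the flattening $T^R$ with each row multiplied by the $p$-probability of its actions, and each column by the $q$-probability of its actions. This matrix describes a randomized open-loop experiment, so $\|T^R_{p,q}\|_1\le\|T\|_{\ol}$. Define $\Psi_R(T)=\sup_{p,q}\Phi(T^R_{p,q})$. Lemma \ref{lem:sandwich} gives
\begin{equation}\label{eq:psi}
\Psi_R(T)\le\rank(T^R)^2\,\|T\|_{\ol}.
\end{equation}

A closed-loop agent may choose different $p$ and $q$ after each first reward. The next proposition shows that this gains nothing, once we average over the side to which the first step is assigned.

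\begin{proposition}\label{prop:step}
Fix $a\in\mA$, and let $T_z=T((a,z),\cdot)$ be the tensor on steps $2,\dots,H$. For every $R\subseteq\{2,\dots,H\}$,
\[
\sum_{z\in\mZ}\Psi_R(T_z)\le\sqrt{\Psi_R(T)\,\Psi_{R\cup\{1\}}(T)}.
\]
\end{proposition}

In the proof, the row side and the column side each guess the first reward independently. The three factors in $\Phi$ correspond to the two guesses and the true reward, and H\"older's inequality pays exactly for requiring all three to agree.

\begin{theorem}\label{thm:tensor}
Every real tensor $T$ indexed by $(\mA\times\mZ)^H$ satisfies
\[
\|T\|_{\cl}\le\Big(\prod_{R\subseteq[H]}\rank(T^R)\Big)^{2/2^H}\,\|T\|_{\ol}.
\]
\end{theorem}
\begin{proof}
Let $\Psi(T)$ be the geometric mean of $\Psi_R(T)$ over all subsets $R$ of the steps of $T$. By \eqref{eq:psi}, it suffices to show that $\|T\|_{\cl}\le\Psi(T)$. We use induction on $H$. For $H=0$, both sides equal $|T|$. For $H\ge1$, fix $a$, and let $\operatorname{GM}_R$ denote the geometric mean over $R\subseteq\{2,\dots,H\}$. Then
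\[
\Psi(T)=\operatorname{GM}_R\sqrt{\Psi_R(T)\Psi_{R\cup\{1\}}(T)}
\ge\operatorname{GM}_R\sum_z\Psi_R(T_z)
\ge\sum_z\Psi(T_z)\ge\sum_z\|T_z\|_{\cl}.
\]
The three inequalities are Proposition \ref{prop:step}, superadditivity of the geometric mean, and the induction hypothesis. Now maximize over $a$.
\end{proof}

\subsection{Lower Bound: Complete-Graph Tensors}\label{subsec:lower}
In $G_{H,d}$, regard $(e_t(s))_{s<t}$ as the action at step $t$ and $(e_t(s))_{s>t}$ as its reward. We pad with zero entries so that all steps have the same alphabets. Thus each step announces one symbol for every later step, and the later step must repeat it. For a fixed action sequence, at most one reward sequence has a nonzero entry. A closed-loop agent can repeat whatever was announced. Therefore
\begin{equation}\label{eq:graph}
\|G_{H,d}\|_{\ol}=1,\qquad\|G_{H,d}\|_{\cl}=d^{H(H-1)/2}.
\end{equation}
The flattening at $R$ has rank $d^{|R|(H-|R|)}$, and a uniformly random $R$ separates each pair of steps with probability $1/2$. Hence Theorem \ref{thm:tensor} holds with equality. To pass from tensors to bandits we use the following lemma.

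\begin{lemma}\label{lem:realize}
If $T\ne0$ has order $H\ge1$ and real tensor rank at most $k$, then $\Gamma(2^{H-1}k)\ge\|T\|_{\cl}/\|T\|_{\ol}$.
\end{lemma}

Taking $H=2$ already gives $\Gamma(2d)\ge d$. Theorem \ref{thm:zhou} lets us take $H$ large.

\subsection{Main Result}
\begin{theorem}\label{thm:main}
For all $H,\mA,\mZ$ and all $P,Q\in\Theta_M$,
\[
d_{\cl}(P,Q)\le4M^2\,d_{\ol}(P,Q).
\]
The exponent is optimal: $\log\Gamma(M)/\log M\to2$ as $M\to\infty$.
\end{theorem}
\begin{proof}
For the inequality, apply Theorem \ref{thm:tensor} to $T_P-T_Q$, whose flattenings have rank at most $2M$.

For the lower bound, fix an even $H$, and let $M_j$ be $4^H$ times the complex tensor rank of $G_{H,2^j}$. Splitting each factor into real and imaginary parts shows that the real rank of a real tensor is at most $2^H$ times its complex rank. Since $\Gamma$ is nondecreasing, Lemma \ref{lem:realize} and \eqref{eq:graph} give $\Gamma(M_j)\ge2^{jH(H-1)/2}$. Given a large $M$, take the largest $j$ with $M_j\le M$. By Theorem \ref{thm:zhou},
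\[
\frac{\log_2\Gamma(M)}{\log_2M}\ge\frac{jH(H-1)/2}{\log_2M_{j+1}}\longrightarrow2-\frac2H
\qquad(M\to\infty).
\]
This holds for every even $H$, which proves the claim.
\end{proof}

\begin{remark}[The context must be static]
If the symbols in Section \ref{subsec:lower} are placed only on the edges of a graph with edge set $E$, the ratio is $d^{|E|}$, and Theorem \ref{thm:tensor} is again an equality. For the path $1,2,\dots,H$, every flattening between past and future has rank $d$, yet the ratio is $d^{H-1}$. So the low rank provided by a hidden Markov state would not suffice. We need low rank across interleaved sets of steps, which is what a static context provides.
\end{remark}

\begin{remark}[Controlled random walks]
Suppose that action $a$ adds a sample from a distribution $D_a$ to a walk on a finite abelian group $\mathbb G$. The tensor $\mathbf 1\{\sum_tz_t=s\}\prod_tD_{a_t}(z_t)$ has all flattening ranks at most $|\mathbb G|$. Thus feedback increases the best probability of being at $s$ after $H$ steps by a factor of at most $|\mathbb G|^2$, for every $H$.
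\end{remark}

\section{Learning from Open-Loop Episodes}\label{sec:learn}
By Theorem \ref{thm:main}, it is enough to fit a model on the $A^H$ fixed action sequences. We now show that polynomially many of them suffice to check a candidate model. They play the role of the core action-value pairs of \cite{kwon2022}. Proofs are in Appendix \ref{app:learn}.

\subsection{Core Sequences}
A \emph{test} of length $t$ is given by a sequence $\ba\in\mA^t$ and a function $f:\mZ^t\to[-1,1]$. We view it as the function of the context
\[
g(\mu)=\sum_{\bz\in\mZ^t}f(\bz)\prod_{i=1}^t\mu(a_i,z_i),
\]
and say that $\ba$ \emph{carries} $g$. Let $\mT(\ba)$ be the set of tests carried by $\ba$, and let $\mT_t$ be the set of all tests of length $t$. Then $d_{\ol}(P,Q)=\max_{g\in\mT_H}|P[g]-Q[g]|$. A product of tests is a test, carried by the concatenation of their sequences in any order.

Let $Q$ be an LMAB with any number of contexts, and put $n=\lfloor H/2\rfloor$. For each $0\le t\le n$, view $\mT_t$ as a compact subset of $L^2(Q)$. Choose a set $B_t$ of $\min(M,\dim\operatorname{span}\mT_t)$ tests that spans a parallelepiped of maximum volume. Choose also a test $b_t^*\in\mT_t$ farthest from the span of $B_t$. We call these tests \emph{core tests}, and the sequences that carry them \emph{core sequences}. The empty sequence is one of them.

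The \emph{design} $\mD(Q)$ is built from all concatenations, of total length at most $H$, of three core sequences and at most two copies of a single action. Each is padded to length $H$ with a fixed action. Thus
\[
|\mD(Q)|\le3A\big((M+1)(n+1)\big)^3\le24AM^3H^3.
\]

\begin{lemma}\label{lem:core}
There is $L=\poly(M,H,Z)$ such that, for every LMAB $Q$ and every $P\in\Theta_M$,
\[
d_{\ol}(P,Q)\le L\max_{\ba\in\mD(Q)}\|P^{\ba}-Q^{\ba}\|_1 .
\]
\end{lemma}

The reason is that the core tests satisfy linear relations under $Q$. The square of such a relation can be measured in one episode, so the design checks that the relations hold for the contexts of $P$ too.

\subsection{Algorithm and Guarantee}
Given a budget of $N$ episodes, let $J=2N(M+HZ)$. Let $\Theta^\circ\subset\Theta_M$ be the finite set of models whose mixing weights and reward probabilities are multiples of $1/J$. A mixture of LMABs is again an LMAB, so Algorithm \ref{alg} can apply the design to its posterior mean.

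\begin{algorithm}[h]
\caption{Open-loop learning of an LMAB}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,N$} \Comment{\textbf{Step 1}: explore}
\State Let $Q_k$ be the mixture of all $\theta\in\Theta^\circ$ with weights proportional to $\prod_{i<k}\theta^{\ba^i}(\bz^i)$.
\State Draw $\ba^k$ uniformly from $\mD(Q_k)$, play it, and record the rewards $\bz^k$.
\EndFor
\State Find $\hat P\in\Theta_M$ closest in $d_{\ol}$ to $\bar Q=\frac1N\sum_kQ_k$. \Comment{\textbf{Step 2}: fit $M$ contexts}
\State \textbf{Output:} $\hat P$ and an optimal history-dependent policy for $\hat P$. \Comment{\textbf{Step 3}: plan}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Let $\epsilon,\eta\in(0,1)$. There is a budget
\[
N=\poly(M,H,Z)\cdot\frac{A^2}{\epsilon^2}\log\frac{2A}{\epsilon\eta}
\]
such that, for every true model $P\in\Theta_M$, with probability at least $1-\eta$, Algorithm \ref{alg} returns $\hat P$ with $|V_P(\pi)-V_{\hat P}(\pi)|\le\epsilon/2$ for all history-dependent policies $\pi$. In particular, the returned policy is $\epsilon$-optimal.
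\end{theorem}

\section{Conclusion and Future Work}
Feedback inside an episode can magnify the difference between two LMABs by a factor of $M^{2-o(1)}$, and never by more than $4M^2$. As a result, polynomially many fixed action sequences suffice to learn the best history-dependent policy. Three questions remain.

\paragraph{Small Alphabets} Our lower bound uses reward alphabets that grow with $M$. We do not know the exponent of the gap for Bernoulli rewards.

\paragraph{Minimax Sample Complexity} The lower bound concerns a ratio of distances and is not a bound on the number of episodes. We have not optimized the polynomial in Theorem \ref{thm:learn}, and the exact cost in episodes of giving up feedback is open.

\paragraph{Computation} Algorithm \ref{alg} maintains exponentially many models and solves hard optimization problems. It would be useful to know whether a good open-loop sequence can be extracted efficiently from a policy that distinguishes two given models.

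\begin{appendices}

\section{Proofs for Section \ref{sec:gap}}\label{app:gap}

\subsection{A Normal Form}
\begin{lemma}\label{lem:normal}
Every matrix $K$ of rank $r\ge1$ can be written as $K=\Phi(K)\,X\sigma Y^\top$, where $\sigma$ is an $r\times r$ diagonal matrix with positive diagonal and trace one, and
\[
\|X\|_{2,1}=\|Y\|_{2,1}=1,\qquad\hat X^\top X=\hat Y^\top Y=\sigma .
\]
\end{lemma}
\begin{proof}
Let $K=XCY^\top$ with $C$ of size $n_1\times n_2$. Suppose that either the span of the rows of $X$ or the range of $C$ is a proper subspace of $\mathbb R^{n_1}$. Let the columns of $W$ be an orthonormal basis of that subspace. Then $K=(XW)(W^\top C)Y^\top$ has a smaller inner dimension and no larger cost. The same reduction applies on the right.

We may therefore bound $n_1$ and $n_2$ by the dimensions of $K$. After normalizing $\|X\|_{2,1}=\|Y\|_{2,1}=1$, compactness shows that the infimum is attained. Take a normalized minimizer with $n_1+n_2$ as small as possible. Then $X$ and $Y$ have full column rank and $C$ is invertible, so $n_1=n_2=r$. Absorbing the singular vectors of $C$ into $X$ and $Y$ gives $C=\Phi(K)\sigma$ with $\sigma$ as stated.

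For a symmetric matrix $E$ and small real $s$, replace $X$ by $X(I+sE)$ and $\sigma$ by $(I+sE)^{-1}\sigma$. This leaves $K$ unchanged. The norm $\|\cdot\|_*$ is differentiable at the positive definite matrix $\sigma$, with gradient $I$. Hence the derivative of the logarithm of the cost at $s=0$ is
\[
\sum_{u:\,x_u\ne0}\frac{x_u^\top Ex_u}{|x_u|}-\Tr(E\sigma)=\Tr\big(E(\hat X^\top X-\sigma)\big).
\]
It vanishes for every symmetric $E$. Since $\hat X^\top X$ is symmetric, it equals $\sigma$. The argument for $Y$ is the same.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sandwich}}
In any factorization, $|K(u,v)|\le|x_u|\,\|C\|_*\,|y_v|$. Summing gives $\|K\|_1\le\Phi(K)$. For the other bound assume $K\ne0$. The normal form gives $\hat X^\top K\hat Y=\Phi(K)\sigma^3$. Taking traces,
\[
\Phi(K)\Tr\sigma^3=\sum_{u,v}K(u,v)\langle\hat x_u,\hat y_v\rangle\le\|K\|_1 .
\]
Since $\Tr\sigma=1$, convexity gives $\Tr\sigma^3\ge r^{-2}$. \qed

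\subsection{Proof of Lemma \ref{lem:twosided}}
Assume that some $K_z$ is nonzero, and put $\phi_1=\Phi(K^{\rightarrow})$ and $\phi_2=\Phi(K^{\downarrow})$. The normal forms of these two matrices, read block by block, give
\begin{equation}\label{eq:twoforms}
K_z=\phi_1X\sigma Y_z^\top=\phi_2X_z\tau Y^\top .
\end{equation}
Here $\sigma$ and $\tau$ are positive diagonal matrices, possibly of different sizes, and
\[
\hat X^\top X=\sigma,\qquad\hat Y^\top Y=\tau,\qquad
\|X\|_{2,1}=\|Y\|_{2,1}=\sum_z\|X_z\|_{2,1}=\sum_z\|Y_z\|_{2,1}=1.
\]
Define $C_z=\sigma^{-1}\hat X^\top K_z\hat Y\tau^{-1}$. The first form in \eqref{eq:twoforms} gives $X\sigma^{-1}\hat X^\top K_z=K_z$, and the second gives $K_z\hat Y\tau^{-1}Y^\top=K_z$. Thus $XC_zY^\top=K_z$. Substituting each form into the definition of $C_z$ yields
\[
\sigma^{-1}C_z\tau=\phi_1Y_z^\top\hat Y,\qquad\sigma C_z\tau^{-1}=\phi_2\hat X^\top X_z .
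\]
Writing the products as sums of rank-one matrices, one for each row, we have $\|Y_z^\top\hat Y\|_*\le\|Y_z\|_{2,1}$ and $\|\hat X^\top X_z\|_*\le\|X_z\|_{2,1}$. Let $\lambda=\sqrt{\phi_2/\phi_1}$ and
\[
D_z=\lambda\,\sigma^{-1}C_z\tau+\lambda^{-1}\sigma C_z\tau^{-1}.
\]
Then $\sum_z\|D_z\|_*\le\lambda\phi_1+\lambda^{-1}\phi_2=2\sqrt{\phi_1\phi_2}$.

It remains to show $2\|C_z\|_*\le\|D_z\|_*$, which is the matrix arithmetic--geometric mean inequality. We recall the proof. Entrywise, $D_z(j,l)=2\cosh\big(\log(\lambda\tau_l/\sigma_j)\big)\,C_z(j,l)$. If $\xi$ has density $1/(2\cosh(\pi\xi/2))$ on $\mathbb R$, then $\Exs\,e^{\mathrm is\xi}=1/\cosh s$. Therefore
\[
2C_z=\Exs\big[\lambda^{\mathrm i\xi}\,\sigma^{-\mathrm i\xi}D_z\,\tau^{\mathrm i\xi}\big].
\]
The matrices $\sigma^{-\mathrm i\xi}$ and $\tau^{\mathrm i\xi}$ are unitary, so the triangle inequality finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:step}}
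Choose arbitrary distributions $p_z,q_z$ for each $z$. Put $\phi_z=\Phi\big((T_z)^R_{p_z,q_z}\big)$ and $\phi=\sum_z\phi_z$. It suffices to bound $\phi$, and we may assume $\phi>0$. Define
\[
w_z=\phi_z/\phi,\qquad p=\sum_zw_zp_z,\qquad q=\sum_zw_zq_z,\qquad K_z=(T_z)^R_{p,q}.
\]
Extend $p$ to step $1$ by playing $a$ there. The resulting weighted flattening of $T$ at $R\cup\{1\}$ is $K^{\downarrow}$, together with some zero rows. Hence $\Phi(K^{\downarrow})\le\Psi_{R\cup\{1\}}(T)$. Extending $q$ instead gives $\Phi(K^{\rightarrow})\le\Psi_R(T)$. By Lemma \ref{lem:twosided}, $K_z=XC_zY^\top$ with $\|X\|_{2,1},\|Y\|_{2,1}\le1$ and
\begin{equation}\label{eq:cores}
\sum_z\|C_z\|_*\le\sqrt{\Psi_R(T)\Psi_{R\cup\{1\}}(T)}.
\end{equation}

Obtain $X^{(z)}$ from $X$ by multiplying each row with action sequence $\ba$ by $w_zp_z(\ba)/p(\ba)$, where $0/0=0$. Obtain $Y^{(z)}$ from $Y$ in the same way, using $q_z$ and $q$. For each row, the multipliers sum over $z$ to at most one. So $\alpha_z=\|X^{(z)}\|_{2,1}$ and $\beta_z=\|Y^{(z)}\|_{2,1}$ satisfy $\sum_z\alpha_z\le1$ and $\sum_z\beta_z\le1$. By construction,
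\[
X^{(z)}C_z(Y^{(z)})^\top=w_z^2\,(T_z)^R_{p_z,q_z}.
\]
The definition of $\Phi$ now gives $w_z^3\phi=w_z^2\phi_z\le\alpha_z\beta_z\|C_z\|_*$. Take cube roots, sum over $z$, and apply H\"older's inequality:
\[
\phi^{1/3}\le\sum_z\big(\alpha_z\beta_z\|C_z\|_*\big)^{1/3}\le\Big(\sum_z\|C_z\|_*\Big)^{1/3}.
\]
Together with \eqref{eq:cores}, this proves the proposition. \qed

\subsection{Proof of Lemma \ref{lem:realize}}
Let $T=\sum_{i=1}^k\bigotimes_{t=1}^Hf_{i,t}$ be indexed by $(\mA_0\times\mZ_0)^H$. Rescaling $T$ does not change the ratio, so assume $|f_{i,t}|\le1$ entrywise. Take actions $\mA=[H]\times\mA_0$ and rewards $\mZ=\mZ_0\times\{\pm1\}$, identified with distinct numbers in $[-1,1]$. For $i\in[k]$ and $s\in\{\pm1\}^H$, define the context
\[
\mu_{i,s}\big((t,a),(z,b)\big)=\frac{1+b\,s_t\,f_{i,t}(a,z)}{2|\mZ_0|}.
\]
Let $P$ and $Q$ be the laws of $\mu_{i,s}$ for uniform $(i,s)$, conditioned on $\prod_ts_t=1$ and on $\prod_ts_t=-1$ respectively. Both have at most $2^{H-1}k$ contexts. At the index $\big((t_j,a_j),(z_j,b_j)\big)_{j=1}^H$,
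\[
T_P-T_Q=c\sum_{i=1}^k\Exs_s\Big[\prod_{t=1}^Hs_t\prod_{j=1}^H\big(1+b_js_{t_j}f_{i,t_j}(a_j,z_j)\big)\Big],
\qquad c=\frac{2}{k(2|\mZ_0|)^H}.
\]
Expand the second product. A term has nonzero expectation only if it contains every $s_t$. This requires that all $H$ factors contribute and that $(t_1,\dots,t_H)$ is a permutation of $[H]$. In that case the entry equals $c\prod_jb_j$ times the entry of $T$ with $(a_j,z_j)$ in position $t_j$. Otherwise it is zero.

It follows that $d_{\ol}(P,Q)=c\,2^H\|T\|_{\ol}$. Policies that choose $t_j=j$ give $d_{\cl}(P,Q)\ge c\,2^H\|T\|_{\cl}$. \qed

\section{Proofs for Section \ref{sec:learn}}\label{app:learn}

\subsection{Proof of Lemma \ref{lem:core}}
Let $\delta=\max_{\ba\in\mD(Q)}\|P^{\ba}-Q^{\ba}\|_1$ and $\Delta(g)=P[g]-Q[g]$. Write $\|g\|_Q^2=Q[g^2]$ and $\|g\|^2=P[g^2]+Q[g^2]$. The symbol $\lesssim$ hides a factor polynomial in $M,H,Z$. Such estimates are composed only a bounded number of times below. In this subsection, a hat denotes an approximation of a test.

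Let $x_{a,z}(\mu)=\mu(a,z)$. Call a test \emph{measured} if it has length at most $H$ and is a product of at most three core tests and at most two factors $x_{a,z}$, $x_{a,z'}$ with the same action. By the definition of the design, $|\Delta(g)|\le\delta$ for every measured test.

\paragraph{Step 1. Short tests under $Q$.} For $t\le n$ and $g\in\mT_t$, let $(c_b)_{b\in B_t}$ be the coefficients of the $L^2(Q)$-projection of $g$ onto the span of $B_t$. Define $\hat g=\sum_bc_bb$ as a function of all contexts. For $t=0$ this gives $\hat g=g$. Replacing $b$ by $g$ in $B_t$ multiplies the volume by at least $|c_b|$, so $|c_b|\le1$. We claim that
\begin{equation}\label{eq:shortQ}
\|g-\hat g\|_Q\le(M+1)\sqrt\delta .
\end{equation}
This is trivial if $B_t$ spans $\mT_t$ in $L^2(Q)$. Otherwise, $B_t\cup\{b_t^*\}$ has $M+1$ elements. Since $P$ has at most $M$ contexts, some combination $h$ of these elements vanishes on the support of $P$, and we may scale it so that its largest coefficient has absolute value one. Products of two of these elements are measured, because $2t\le H$. Hence $Q[h^2]=|\Delta(h^2)|\le(M+1)^2\delta$.

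One element is therefore within $(M+1)\sqrt\delta$ of the span of the other $M$. Those $M$ elements span a volume of at most $\operatorname{vol}(B_t)$. Thus
\[
\operatorname{vol}(B_t)\cdot\operatorname{dist}(b_t^*,\operatorname{span}B_t)=\operatorname{vol}(B_t\cup\{b_t^*\})\le\operatorname{vol}(B_t)\,(M+1)\sqrt\delta ,
\]
and \eqref{eq:shortQ} follows from the choice of $b_t^*$.

\paragraph{Step 2. Short tests under both models.} For $g\in\mT(a_1,\dots,a_t)$ and $\bz\in\mZ^i$, let $g_{\bz}\in\mT(a_{i+1},\dots,a_t)$ be the test obtained by fixing the first $i$ arguments of $f$ to $\bz$. Put $x_{\bz}=\prod_{j\le i}x_{a_j,z_j}$. Then $g=\sum_{\bz}x_{\bz}g_{\bz}$, with $x_{\bz}\ge0$ and $\sum_{\bz}x_{\bz}=1$. For $t\ge1$, define the \emph{residual}
\begin{equation}\label{eq:residual}
\rho_g=\sum_{z\in\mZ}x_{a_1,z}\,\widehat{g_z}-\hat g=(g-\hat g)-\sum_{z\in\mZ}x_{a_1,z}\,(g_z-\widehat{g_z}).
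\end{equation}
Iterating this identity gives
\begin{equation}\label{eq:telescope}
g-\hat g=\sum_{i=0}^{t-1}\sum_{\bz\in\mZ^i}x_{\bz}\,\rho_{g_{\bz}} .
\end{equation}
Let $t\le n$. The second form in \eqref{eq:residual} and \eqref{eq:shortQ} give $\|\rho_g\|_Q\lesssim\sqrt\delta$. By the first form, $\rho_g^2$ is a combination of at most $(Z+1)^2M^2$ measured tests with coefficients in $[-1,1]$. Therefore $|\Delta(\rho_g^2)|\lesssim\delta$, and so $\|\rho_g\|\lesssim\sqrt\delta$.

For a fixed sequence $\ba$, the residuals $\{\rho_g:g\in\mT(\ba)\}$ form a bounded set in a function space of dimension $\lesssim1$. Choose among them a basis of their span whose determinant is at least half of the supremum in absolute value. By Cramer's rule, every residual in the set is a combination of this basis with coefficients in $[-2,2]$. We call the basis a \emph{spanner} for $\ba$.

Let $e_{\ba}$ be twice the sum of the absolute values of the spanner elements, over all nonempty suffixes of $\ba$. By \eqref{eq:telescope}, for $\ba$ of length at most $n$,
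\begin{equation}\label{eq:envelope}
|g-\hat g|\le e_{\ba}\ \text{ pointwise for all }g\in\mT(\ba),\qquad\|e_{\ba}\|\lesssim\sqrt\delta .
\end{equation}

\paragraph{Step 3. Long tests.} Let $g\in\mT(\ba)$ have length $n<t\le2n$. Split $\ba=(\ba',\ba'')$ with $\ba''$ of length $n$. In $g=\sum_{\bz\in\mZ^{t-n}}x_{\bz}g_{\bz}$, replace each $g_{\bz}$ by $\widehat{g_{\bz}}=\sum_{b\in B_n}c_b(\bz)\,b$. This changes $g$ by at most $e_{\ba''}$ pointwise. The result is $\sum_{b\in B_n}h_b\,b$, where $h_b=\sum_{\bz}c_b(\bz)x_{\bz}$ belongs to $\mT(\ba')$. Define $\hat g=\sum_b\widehat{h_b}\,b$. Then $|g-\hat g|\le e_{\ba''}+Me_{\ba'}$.

Thus every test of length $t\le2n$ satisfies $\|g-\hat g\|\lesssim\sqrt\delta$. Moreover, $\hat g$ is a combination, with coefficients in $[-1,1]$, of a list of at most $M^2$ tests of length $t$ that depends only on $t$. These are core tests if $t\le n$, and products of two core tests otherwise.

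Define residuals by \eqref{eq:residual} at all these lengths. The second form gives $\|\rho_g\|\lesssim\sqrt\delta$, and the first shows that spanners of size $\lesssim1$ exist as before. If $H=2n+1$, define $\hat g=\sum_zx_{a_1,z}\widehat{g_z}$ for $g\in\mT_H$, so that $\rho_g=0$. Identity \eqref{eq:telescope} now holds for all $t\le H$.

\paragraph{Step 4. The error is of second order.} Let $g\in\mT(a_1,\dots,a_H)$. Since $\hat g$ is a combination of $\lesssim1$ measured tests with coefficients in $[-1,1]$, we have $|\Delta(\hat g)|\lesssim\delta$.

Fix $0\le i<H$, and expand the residuals at depth $i$ of \eqref{eq:telescope} in a spanner $(\rho_l)$ for $(a_{i+1},\dots,a_H)$. The coefficients lie in $[-2,2]$, so
\[
\sum_{\bz\in\mZ^i}x_{\bz}\rho_{g_{\bz}}=2\sum_lh_l\,\rho_l\qquad\text{for some }h_l\in\mT_i .
\]
As $i\le2n$, the approximation $\widehat{h_l}$ is defined and satisfies $\|h_l-\widehat{h_l}\|\lesssim\sqrt\delta$. By the Cauchy--Schwarz inequality,
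\[
|\Delta(h_l\rho_l)|\le|\Delta(\widehat{h_l}\,\rho_l)|+\|h_l-\widehat{h_l}\|\,\|\rho_l\| .
\]
The last term is $\lesssim\delta$. The lengths $i$ and $H-i$ cannot both exceed $n$. So each product in the expansion of $\widehat{h_l}\rho_l$ has length $H$ and contains at most three core tests and at most one factor $x_{a,z}$. These products are measured, and the first term is also $\lesssim\delta$. Summing over $l$ and $i$ gives $|\Delta(g)|\lesssim\delta$. \qed

\subsection{Proof of Theorem \ref{thm:learn}}
\paragraph{Step 1. The grid.} For a distribution $p$ on $m\le J$ points, the numbers $\lceil(J-m)p(i)\rceil/J$ sum to at most one. So some distribution with entries in $J^{-1}\mathbb Z$ is at least $(1-m/J)p$ pointwise. Apply this to the mixing weights and reward distributions of $P$. We obtain $\theta\in\Theta^\circ$ with
\[
\theta^{\ba}(\bz)\ge(1-M/J)(1-Z/J)^HP^{\ba}(\bz)\ge\Big(1-\frac1{2N}\Big)P^{\ba}(\bz)\qquad\text{for all }\ba,\bz.
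\]
In particular, every $Q_k$ is almost surely well defined. The predictive probabilities telescope:
\begin{equation}\label{eq:bayes}
\prod_{k=1}^NQ_k^{\ba^k}(\bz^k)=\frac1{|\Theta^\circ|}\sum_{\theta\in\Theta^\circ}\prod_{k=1}^N\theta^{\ba^k}(\bz^k)\ge\frac1{2|\Theta^\circ|}\prod_{k=1}^NP^{\ba^k}(\bz^k).
\end{equation}

\paragraph{Step 2. Error on the designs.} Let $\kappa_k$ be the average of $1-\sum_{\bz}\sqrt{P^{\ba}(\bz)Q_k^{\ba}(\bz)}$ over $\ba\in\mD(Q_k)$. Given the earlier episodes, the variable $W_k=\big(Q_k^{\ba^k}(\bz^k)/P^{\ba^k}(\bz^k)\big)^{1/2}$ has mean $1-\kappa_k\le e^{-\kappa_k}$. Thus $\Exs\prod_ke^{\kappa_k}W_k\le1$. By Markov's inequality and \eqref{eq:bayes}, with probability at least $1-\eta$,
\[
\sum_{k=1}^N\kappa_k\le\Lambda:=\log(1/\eta)+\tfrac12\log(2|\Theta^\circ|).
\]
Let $D=24AM^3H^3$. Any two distributions satisfy $\|p-q\|_1^2\le8(1-\sum_i\sqrt{p_iq_i})$. Hence
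\[
\max_{\ba\in\mD(Q_k)}\|P^{\ba}-Q_k^{\ba}\|_1\le\sqrt{8D\kappa_k}.
\]

\paragraph{Step 3. Error on all policies.} By convexity, Lemma \ref{lem:core} and the Cauchy--Schwarz inequality,
\[
d_{\ol}(P,\bar Q)\le\frac1N\sum_{k=1}^Nd_{\ol}(P,Q_k)\le L\sqrt{8D\Lambda/N}.
\]
The minimizer $\hat P$ exists by compactness. Since $P\in\Theta_M$, the triangle inequality gives $d_{\ol}(P,\hat P)\le2d_{\ol}(P,\bar Q)$. Both $P$ and $\hat P$ have at most $M$ contexts, so Theorem \ref{thm:main} and \eqref{eq:value} yield
\[
\sup_\pi|V_P(\pi)-V_{\hat P}(\pi)|\le8HM^2L\sqrt{8D\Lambda/N}.
\]
This is at most $\epsilon/2$ once $N\ge2^{11}H^2M^4L^2D\Lambda/\epsilon^2$. Finally, $\log|\Theta^\circ|\le M(1+AZ)\log(J+1)$ with $J=2N(M+HZ)$, so a budget of the stated size satisfies this condition. \qed

\end{appendices}
\end{document}
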